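# The Complexity of Maintaining Separator Trees of Nearly Minimum Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodal, Fagerberg, Pedersen and Östlin maintain a separator tree of height $\log n+O(1)$ for a growing tree with $n$ nodes, which is optimal for the worst tree. We ask how close one can stay to the minimum height $h$ for the tree at hand, when nodes of degree at most two are inserted and deleted. We give a deterministic algorithm that keeps the height at most $h+O(\sqrt{h/\log h})$ in amortized time $O(\log^2 n)$ per update. The additive term is $O(\sqrt{\log n/\log\log n})$, and this is optimal for deterministic algorithms that store the separator tree explicitly and use polylogarithmic time. More precisely, for some $\varepsilon>0$ and all $0\le k\le\varepsilon\sqrt{\log n/\log\log n}$, the deterministic amortized cost of maintaining an explicit separator tree of height $h+k$ is $n^{\Theta(1/(k+1))}$. The lower bound counts changed parent pointers, uses both insertions and deletions, and holds for trees of maximum degree three.

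## 1 Introduction

A *separator tree* for an unrooted tree $T$ has a node $u$ of $T$ as its root, and below $u$ a separator tree for each component of $T-u$. We measure its height by the number of nodes on a longest root-to-leaf path. The minimum possible height is the *treedepth* $\mathrm{td}(T)$.

Separator trees are the strategies for inserting a species into a binary evolutionary tree by experiments on triplets. An experiment on the new species and two old ones tells in which direction from their least common ancestor the new species belongs. A strategy without redundant experiments is therefore a separator tree for the internal nodes, and its height is the worst-case number of experiments.

For this application, Brodal, Fagerberg, Pedersen and Östlin [4] maintain height $\log n+O(1)$ in amortized time $O(\log n)$ per insertion. Paths show that no better bound in terms of $n$ exists. For a particular tree, however, balancing by size can be far from optimal. Attach $3^i$ leaves to the $i$th node of a path. The centroid tree then has height $\Theta(\log n)$, while the treedepth is $O(\log\log n)$. This raises the question of whether the additive constant of [4] can be achieved relative to the optimum for the current tree.

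For paths the answer is yes. Separator trees are then binary search trees, which Andersson and Lai [1] keep within one level of the optimum in logarithmic amortized time, although exact optimality can cost linear time per update (see Fagerberg [8]). For general static trees, an optimal separator tree is computed by the algorithms of Iyer, Ratliff and Vijayan [10] and Schäffer [14]. Dvořák, Kupec and Tůma [7] and Chen et al. [5] maintain an optimal decomposition for any dynamic graph of treedepth at most $h$. The better of their update times is $2^{O(h^2)}$, which is polylogarithmic only for $h=O(\sqrt{\log\log n})$. McDonald [11] studies an online version in which decisions cannot be revised. Closest to our question is the work of Heeringa, Iordan and Theran [9]. In the related model where edges are queried instead of nodes, they stay within a *factor* $O(\log w)$ of the optimal height, where $w$ is the number of leaves. We know of no earlier guarantee of the form $(1+o(1))\,\mathrm{td}(T)$ for all trees with polylogarithmic update time.

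In this paper we show that the answer is no when deletions are allowed, and we determine what replaces the constant. An *update* is one of the two insertions of [4], adding a leaf or subdividing an edge, or the inverse of one of these. The tree is initially empty, $n$ bounds its size, $h$ is its current treedepth, and logarithms are binary. We maintain height $h+O(\sqrt{h/\log h})$ deterministically in amortized time $O(\log^2 n)$. For $k\le\sqrt{\log n}$, we maintain height $h+k$ in amortized time $n^{O(1/(k+1))}$.

Conversely, for $k\le\varepsilon\sqrt{\log n/\log\log n}$, an adversary forces every deterministic algorithm with height $h+k$ to change $n^{\Omega(1/(k+1))}$ parent pointers per update on average. A constant excess thus costs polynomial time. As the excess passes through the order $\sqrt{\log n/\log\log n}$, the cost falls from $2^{\Theta(\sqrt{\log n\log\log n})}$ to $O(\log^2 n)$. The adversary needs deletions, and we leave open the best excess under insertions alone.

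Our algorithm iterates the two-layer scheme of [4], in which a sample of the nodes cuts the tree into components with at most two neighbours each. The separate treatment of pendant subtrees and of paths goes back to tree contraction [12] and also underlies [9]. The new difficulty is that treedepth, unlike size, can change after very few updates. We show that changing it by $\lambda+1$, across a range of $D$ levels, takes about $D^\lambda$ updates. The proof follows the recursion in Sauer's lemma [13] and its analogue in online learning [2]. As a result, layer $i$ can afford to handle $\Theta(i\log i)$ levels, and $O(\sqrt{h/\log h})$ layers suffice. The adversary nests the classical lower bound for perfectly balanced search trees, using trees whose treedepth changes about as fast as possible.

Section 2 develops the tools on rankings, and Section 3 contains the algorithm. The adversary is described in Section 4 and analysed in Section 5.

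## 2 Rankings

We use a weighted form of the standard description of separator trees by ranks. A subtree is any connected subgraph. For weighted trees, changing a weight also counts as an update.

**Definition 1.** Let $H$ be a tree with nonnegative integer node weights $w$. A *ranking* assigns an integer $r(v)\ge w(v)$ to each node, such that the path between any two nodes of equal positive rank contains a larger rank. The minimum over all rankings of the largest rank is $\mathrm{td}(H)$, or $\mathrm{td}(H,w)$. The empty tree has $\mathrm{td}=0$.

Unweighted trees have all weights 1. If all ranks are positive, every subtree has a unique node of largest rank, its *top*. Recursively removing tops gives a separator tree whose height is at most the largest rank. Conversely, the heights of the nodes in a separator tree form a ranking. The two definitions of $\mathrm{td}$ therefore agree.

**Fact 1.**

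1. If disjoint subtrees are contracted, each receiving the largest rank in it, equal positive ranks remain separated by larger ones. Hence $\mathrm{td}$ does not increase when we pass to a subtree, or contract a subtree $X$ to a node of weight at most $\mathrm{td}(X)$.
2. Adding $c\ge0$ to all positive weights increases $\mathrm{td}$ by at most $c$, and by exactly $c$ for a nonempty tree with positive weights. Inserting or deleting a node of weight 0 does not change $\mathrm{td}$.
3. If two disjoint subtrees of $H$ have $\mathrm{td}\ge a\ge1$, then $\mathrm{td}(H)\ge a+1$. The converse holds if all weights are at most $a$.
4. In a ranking with largest rank $h$, a component of the nodes of rank at most $a$ has at most $h$ neighbours.

For the converse in item 3 (compare [6]), suppose that the subtrees with $\mathrm{td}\ge a$ pairwise intersect. They then have a common node, and giving it rank $a$ shows $\mathrm{td}(H)\le a$. Item 4 holds because the neighbours have distinct ranks. The rest is immediate from the definition.

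By item 3, a path containing $2^j$ disjoint segments with $\mathrm{td}\ge a\ge1$ has $\mathrm{td}\ge a+j$. In particular, a path with positive weights and $\mathrm{td}\le a$ has fewer than $2^a$ nodes.

### 2.1 Stability and Sampling

**Lemma 1.** *Let $A\ge1$ and $d,\lambda\ge0$ be integers. Let $w$ and $w_0$ be weights on $H$ that agree outside a set $F$, with $w\le A$ on $F$. If $|F|<\binom{d+\lambda}{\lambda}$, then*
$$\mathrm{td}(H,w)\le\max\{\mathrm{td}(H,w_0),A+d\}+\lambda .$$

*Proof.* By increasing $d$ we may assume $\mathrm{td}(H,w_0)\le A+d$. We show by induction on $d+\lambda$ that $\mathrm{td}(H,w)\ge A+d+\lambda+1$ then implies $|F|\ge\binom{d+\lambda}{\lambda}$. For $d=0$ or $\lambda=0$ this only says that $F$ is nonempty.

Otherwise, since $w\le A+d$ everywhere, Fact 1.3 gives two disjoint subtrees with $\mathrm{td}\ge A+d+\lambda$ under $w$. Under $w_0$ both have $\mathrm{td}\le A+d$, and by Fact 1.3 one of them has $\mathrm{td}\le A+d-1$. Apply the induction hypothesis to this subtree with $(d-1,\lambda)$ and to the other with $(d,\lambda-1)$. We get
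$$|F|\ge\binom{d-1+\lambda}{\lambda}+\binom{d+\lambda-1}{\lambda-1}=\binom{d+\lambda}{\lambda}.\qquad\square$$

The next lemma lets a few nodes represent a long path.

**Lemma 2.** *On a nonempty weighted path $P$ one can select at most $2\,\mathrm{td}(P)+2$ nodes, including both ends, and disjoint segments $I_u\ni u$ for the selected nodes $u$, such that every maximal run of unselected nodes next to $u$ has $\mathrm{td}\le\mathrm{td}(I_u)$.*

*Proof.* Select the ends, with one-node segments. Let $u$ and $v$ be the latest nodes selected from the two sides, where $\mathrm{td}(I_u)\le\mathrm{td}(I_v)$, and let $M$ be the segment strictly between them. If $\mathrm{td}(M)\le\mathrm{td}(I_u)$, stop. Otherwise let $I$ be the shortest prefix of $M$, seen from $u$, with $\mathrm{td}(I)>\mathrm{td}(I_u)$. Select its last node $u'$, put $I_{u'}=I$, and repeat. The run $I-u'$ has $\mathrm{td}\le\mathrm{td}(I_u)<\mathrm{td}(I_{u'})$. The values $\mathrm{td}(I_u)$ strictly increase on each side, which bounds the number of selected nodes. $\square$

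### 2.2 Constructing Rankings

We recall the bottom-up rule of [10, 14], and include a proof because we need it with weights. Root a tree with positive weights. A rank is *visible* at $v$ if it occurs in the subtree of $v$ with no larger rank on the path up to $v$. Let $V(v)$ be the set of these ranks.

Given rankings below the children $c$ of $v$, a rank $a$ is *admissible* for $v$ if $a\ge w(v)$, $a$ lies in no $V(c)$, and $a$ exceeds every rank lying in two of the sets $V(c)$. These are exactly the choices that give a ranking. The set $V(v)$ then consists of $a$ and the larger ranks in $\bigcup_c V(c)$. The *greedy ranking* always takes the least admissible rank.

**Lemma 3.** *The greedy ranking is optimal on the subtree of every node.*

*Proof.* Compare sets $V$ by $\sum_{a\in V}2^a$. The largest rank is always visible, so it suffices to prove by induction that the greedy $V(v)$ is minimal. A smaller admissible rank gives a smaller set.

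Let $r^*$ be another ranking, with sets $V^*(c)\ge V(c)$. If equality holds for all children, we are done. Otherwise let $b$ be the largest rank on which some $V^*(c)$ and $V(c)$ differ. For every $c$, $b\in V(c)$ implies $b\in V^*(c)$.

If $r^*(v)>b$, then $r^*(v)$ is admissible for the greedy sets and yields $V^*(v)$. Otherwise $r^*(v)<b$, so no rank $\ge b$ lies in two sets $V^*(c)$. Then $b$ lies in no $V(c)$, is admissible, and yields a subset of $V^*(v)$. $\square$

### 2.3 From Rankings to Separator Trees

**Lemma 4.** *Suppose that a ranking of $T$ with ranks in $[1,R]$ is maintained, and that the nodes whose ranks change are reported after each update. Its separator tree can then be maintained in time $O(R^2)$ per update and per reported node.*

*Proof.* Each node stores its children grouped by rank in sorted order. It also stores its *entry edge*, the edge of $T$ joining its subtree to its parent.

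We use rotations as in [3]. Rotating $v$ with its parent $p$ puts $v$ in the place of $p$ and makes $p$ a child of $v$. If the subtree of a child of $v$ contains an end of the entry edge of $v$, that child moves to $p$. We find it by walking up from that end, so a rotation takes time $O(R)$, including the update of at most three entry edges.

If two rankings differ only at $v$, then $O(R)$ rotations suffice. To raise $v$, rotate it with its parent while the parent has smaller rank. To lower $v$, rotate its highest-ranked child with it while that child has larger rank.

Now let rankings $r$ and $r'$ differ on a set $F$. Put $\rho=3r=3r'$ outside $F$ and $\rho=\max\{3r+1,3r'+2\}$ on $F$. Starting from $3r$, raise the nodes of $F$ to $\rho$ in decreasing order of $\rho$. Every intermediate labelling is a ranking:

- Two nodes both labelled $3a$, or both labelled $3a+1$, have $r=a$. They are separated by a node with $r>a$, whose label is at least $3a+3$.
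- Two nodes labelled $3a+2$ are separated by a node with $r'>a$. It has $\rho\ge3a+3$ and therefore already carries its final label.

In the same way we can go from $3r'$ to $\rho$. Reversing this second sequence takes us from $3r$ to $3r'$ by $2|F|$ single changes in total.

A new node first enters the separator tree as a leaf below its lowest neighbour, as in [4], with rank 0. A node to be deleted is given rank 0 in $r'$, which makes it a leaf. Only one node has rank 0, so the argument above still applies. $\square$

## 3 Algorithm for Maintaining Separator Trees

The algorithm is a sequence of layers. A layer with parameter $D$ receives a dynamic tree $H$ with weights in $[1,2D]$. It assigns the low ranks itself, and leaves the high ranks to the next layer in the form of a tree $H'$ that changes less often.

Let $\lambda\ge7$ be an integer constant, to be fixed in Section 3.4. We assume $D\ge D_0$, where $D_0$ is sufficiently large in terms of $\lambda$. Constants in $O$-notation may depend on $\lambda$ but not on $D$. Put
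$$Q=D^{\lambda-1},\qquad J=4D+\lambda+1,\qquad s=3D+\lambda+1 .$$
Note that $Q<\binom{D+\lambda}{\lambda}$. If two trees $Y,Y'$ with weights at most $2D$ differ by at most $Q$ updates, then
$$\mathrm{td}(Y')\le\max\{\mathrm{td}(Y),3D\}+\lambda. \tag{1}$$
To see this, view both as weightings of one tree in which absent nodes have weight 0, and apply Fact 1.2 and Lemma 1 with $A=2D$ and $d=D$.

### 3.1 The Structure of a Layer

**Ghosts.** The layer works on a copy $\bar H$ of $H$, some of whose nodes form the *sample*, defined below. A sample node deleted from $H$ stays in $\bar H$ as a *ghost* of weight 0, and is removed as soon as it leaves the sample. Ghosts will always have degree two, so $\mathrm{td}(\bar H)=\mathrm{td}(H)$.

**The skeleton.** We maintain a subtree $S$ of $\bar H$, the *skeleton*, which contains the sample. The components of $\bar H-S$ are the *twigs*, each rooted at its node next to $S$. The *bush* of $v\in S$ consists of $v$ and the twigs adjacent to it. The *load* $\ell(v)$ is the maximum of $w(v)$ and of $\mathrm{td}(C)+1$ over these twigs $C$.

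For a path $I$ in $S$, let $\bar H[I]$ be the union of its bushes, and let $\ell(I)$ be the treedepth of $I$ with the loads as weights. Then
$$\mathrm{td}(\bar H[I])\le\ell(I)\le\mathrm{td}(\bar H[I])+1. \tag{2}$$
For the first inequality, extend a ranking of $I$ by optimal rankings of the twigs. For the second, contract the bushes and use Facts 1.1 and 1.2.

**Zones.** Some nodes of $S$ are *posts*, including all whose degree in $S$ is not two. The nodes strictly between two consecutive posts form a *link*, which may be empty. Posts and links are called *zones*. An update belongs to a zone if it takes place in one of its bushes or, for a link, on the path between its two posts. Each zone counts its updates, and is *renewed* at the latest when the counter reaches $Q$.

**The sample.** Renewing a zone resets its counter and chooses its sample nodes. A post $u$ is a sample node, with $I_u=\{u\}$. For a link we apply Lemma 2 with the loads as weights. In both cases we record $\tau_u=\ell(I_u)$, and this number stays fixed until the next renewal. A node later inserted between two nodes of $I_u$ joins $I_u$.

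The nodes strictly between two consecutive sample nodes on $S$ form a *gap*. The tree $H'$ is obtained from $S$ by replacing each gap with an edge, and it has weights
$$w'(u)=\max\{\tau_u,3D\}-3D+1 .$$

While $S$ is a single node there are no zones and no sample, and $H'$ is empty. The first node of $H$ forms such a skeleton. If the only node of $S$ is removed, a neighbour (if any) takes its place.

**Invariants.** Some twig nodes are *marked*. A link $L$ is *full* if $\ell(L)>J$ held at its last renewal, and *light* otherwise. We maintain the following.

1. Each twig has at most $Q$ marked nodes, and has $\mathrm{td}\le J$ when their weights are set to 0.
2. Each leaf of $S$ had load greater than $J$ at its last renewal. (A leaf has degree exactly one.)
3. Each link $L$ had $\ell(L)\le J+\lambda+2$ at its last renewal.
4. No post of degree two in $S$ lies between two light links.

By Invariant 1 and (1), twigs have $\mathrm{td}\le J+\lambda$, so loads are at most $J+\lambda+1$. If a segment $I$ of a zone had $\ell(I)=\ell_0$ at the last renewal, then (1) and (2) show that now
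$$\ell(I)\le\max\{\ell_0,3D\}+\lambda+1,\qquad \ell_0\le\max\{\mathrm{td}(\bar H[I]),3D\}+\lambda+1. \tag{3}$$
Thus all links have $\ell\le J+2\lambda+3$, light links have $\ell\le J+\lambda+1$, and
$$\mathrm{td}(\bar H[I])>4D\quad\text{if $I$ is a leaf of $S$ or a full link.} \tag{4}$$

Each zone has $O(D)$ sample nodes, and $1\le w'\le D+2\lambda+4\le2D$. By (4), no sample node is a leaf of $\bar H$, and no neighbour of a ghost is a leaf of $\bar H$. Ghosts therefore have degree two when created and keep it.

**Output.** Besides $H'$, the layer maintains a *base rank* $b(v)$ for each node. On a twig this is the greedy ranking. On a gap it is an optimal ranking with the loads as weights. On the sample it is 0. If $S$ is a single node, the base rank of that node is its load.

The layer also maintains a map $\pi$ from $H'$ to $H$. A sample node that is not a ghost maps to itself. All ghosts on an edge of $H$ map to one and the same end of that edge.

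### 3.2 Maintaining a Layer

We use three operations.

*Renewing a link $L$.* If $\ell(L)>J+\lambda+2$, we first cut $L$. As long as possible, we split off the shortest prefix with $\ell>J$ as a link, and make the next node, if there is one, a post. Each such prefix has $\ell\le J+\lambda+1$, since its last node can be given the largest rank. By Fact 1.3 there are fewer than $2^{2\lambda+3}$ prefixes. We then choose the sample and reset the counter of each resulting zone.

*Renewing a post $p$.* While $p$ is a leaf of $S$ with $\ell(p)\le J$, we remove $p$ from $S$, erase the marks in its bush, which becomes a twig, and let $p$ be its former neighbour in $S$. Zones that leave $S$ are discarded, and if $S$ shrinks to one node, all zones are. Otherwise we make $p$ a post, record $\tau_p$ and reset its counter. If $p$ belonged to a link, we renew what remains of that link.

*Extending $S$ into a twig adjacent to $y\in S$.* Let $v$ be the root of the twig. If the subtree of $v$ has $\mathrm{td}\le J$, we erase its marks and stop. Otherwise we move $v$ into $S$ and repeat with the child of $v$ whose subtree has more than $Q/2$ marks, stopping if there is none. If any nodes were moved, then $y$ and the last moved node $x$ become posts. In that case we renew $x$, the link between $x$ and $y$, the two parts of the link that contained $y$ (if any), and finally $y$. Note that $\ell(x)>J$.

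An update of $H$ is processed as follows.

1. Apply it to $\bar H$ and increment the counter of its zone. A node subdividing an edge of $S$ joins $S$. A twig node that is inserted or reweighted is marked.
2. If a twig has $Q$ marks, extend $S$ into it.
3. If a counter equals $Q$, renew its zone.
4. While a post of degree two in $S$ lies between two light links, unite the three into one link and renew it.

A link formed in Step 4 has $\ell\le J+\lambda+2$, as is seen by giving the former post the largest rank. It is therefore not cut, and each such merge reduces the number of posts.

Invariant 1 is preserved because deletions and passing to subtrees do not increase $\mathrm{td}$, and marks are erased only in twigs with $\mathrm{td}\le J$. The other invariants are restored explicitly. Whenever an operation alters the bushes of a zone, that zone is renewed or discarded, as (3) requires.

**Lemma 5.** *There is an integer $c$, independent of $\lambda$ and $D$, such that $m$ updates of $H$ take time at most $2^{cD}m$ in the layer and cause at most $m/D^{\lambda-3}$ updates of $H'$.*

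*Proof.* Consider the sum over all twigs of the number of marks in excess of $Q/2$. Step 1 increases it by at most one, and nothing else increases it. Step 2 decreases it by $Q/2$, since each resulting twig has at most $Q/2$ marks. Hence Step 2 applies at most $2m/Q$ times. Step 3 applies at most $m/Q$ times.

Each application renews $O(1)$ zones and creates $O(1)$ posts, and each merge removes a post. So there are $O(m/Q)$ renewals, and nodes enter the sample $O(Dm/Q)$ times. The skeleton changes by gaining or losing a pendant path. We follow each change in $H'$ by inserting the new sample nodes, deleting the old ones and changing weights, one node at a time. This takes $O(Dm/Q)\le m/D^{\lambda-3}$ updates.

For large $D$, links and paths in twigs have at most $2^{5D}$ nodes, and $Q\le2^D$. Each twig node stores its visible set and the number of marks in its subtree. Every node stores, for each rank, the number of its children in twigs at which that rank is visible, and a list of those children whose subtrees contain marks. A greedy rank or a load is then computed in time $O(D)$, whatever the degree.

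An update recomputes this information along one path to $S$ and reranks at most one gap. Extensions and renewals take time polynomial in $2^{5D}$, apart from erasing marks and discarding zones, which we charge to their creation. (The path that a renewal removes from $S$ ends up in a twig, so it is short too.) Finally, by (4) the ghosts on one edge of $H$ do not make up a full link. By Invariant 4 they lie in $O(1)$ zones, so $\pi$ is recomputed in time $O(D)$ for each edge affected. $\square$

### 3.3 The Ranks in a Layer

**Lemma 6.** *For every ranking $r'$ of $H'$,*
$$r(v)=\max\bigl(\{b(v)\}\cup\{r'(u)+s:\pi(u)=v\}\bigr)$$
*is a ranking of $H$. Its largest rank is $s+\max r'$ if $H'$ is nonempty, and at most $\mathrm{td}(H)+1$ otherwise.*

*Proof.* For empty $H'$ this follows from the definition of the load. Otherwise label $\bar H$ by $r'+s$ on the sample and by $b$ elsewhere. The label of a sample node $u$ is at least
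$$w'(u)+s=\max\{\tau_u,3D\}+\lambda+2 .$$
When it was last renewed, $u$ had load at most $\tau_u$. A gap next to $u$ was empty, or had $\ell\le\tau_u$, when its link was last renewed. By (3), the label of $u$ exceeds its present load and all labels in the adjacent gaps.

Hence every label is at least the weight of its node. A path leaving a twig meets a label larger than all labels in the twig, and the same holds for a path leaving a gap along $S$. Equal labels within a twig, within a gap, or on the sample are separated by construction. So we have a ranking of $\bar H$, whose largest rank is on the sample. Contracting the ghosts into their images gives $r$, by Fact 1.1. $\square$

The next lemma bounds what is lost by committing to the sample.

**Lemma 7.** *If $H'$ is nonempty, then $h=\mathrm{td}(H)>4D$ and*
$$\mathrm{td}(H')+s\le h+O(\log h).$$
*If moreover $h\le D^4$, then $\mathrm{td}(H')+s\le h+3\lambda+3$.*

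*Proof.* The skeleton has a leaf, so $h>4D$ by (4). Let $\hat w$ be the weights of $\bar H$ with every sample node raised to $3D$. We first prove
$$\mathrm{td}(\bar H,\hat w)\le h+\mu, \tag{5}$$
where $\mu=\lambda$ if $h\le D^4$, and $\mu=O(\log h)$ in general.

Take an optimal ranking of $\bar H$, and let $K$ be a component of the nodes of rank at most $4D$. The trees in (4) are disjoint, and none is contained in $K$. Each of them that meets $K$ therefore contains a neighbour of $K$. By Fact 1.4, $K$ contains at most $h$ leaves of $S$ and meets at most $h$ full links.

The tree formed by $K\cap S$ and its neighbours in $S$ thus has at most $2h$ leaves. It consists of $O(h)$ paths whose inner nodes lie in $K$ and have degree two in $S$. Of two consecutive links on such a path, one is full by Invariant 4. So $K$ meets $O(h)$ zones and contains $O(hD)$ sample nodes.

If $h\le D^4$, this number is $O(D^5)\le Q$, and Lemma 1 with $A=3D$ and $d=D$ gives $\mathrm{td}(K,\hat w)\le4D+\lambda$. In general the number is $O(h^2)$. Recursively removing a node that leaves at most half of the sample nodes in each component removes them all in $\mu=O(\log h)$ rounds. Ranking the removed nodes above $4D$, by round, gives $\mathrm{td}(K,\hat w)\le4D+\mu$. In either case we rerank every $K$ in this way and add $\mu$ to all other ranks. This proves (5).

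Now contract $\bar H$ onto $H'$, putting all of $\bar H[I_u]$ in the part of $u$. This is possible because these subtrees are disjoint and each contains only one sample node. Let $\sigma_u=\mathrm{td}(\bar H[I_u],\hat w)$. By Fact 1.1 and (5), $\mathrm{td}(H',\sigma)\le h+\mu$. Since $\sigma_u\ge\max\{\mathrm{td}(\bar H[I_u]),3D\}$, inequality (3) gives
$$w'(u)+s=\max\{\tau_u,3D\}+\lambda+2\le\sigma_u+2\lambda+3 .$$
Fact 1.2 now yields $\mathrm{td}(H')+s\le h+\mu+2\lambda+3$. $\square$

### 3.4 Combining the Layers

**Theorem 1.** *Let $T$ be an initially empty tree that undergoes updates and never has more than $n$ nodes, and let $h$ denote its current treedepth. A separator tree for $T$ can be maintained deterministically with either of the following guarantees.*

1. *Height $h+O(\sqrt{h/\log(h+1)})$, in amortized time $O(\log^2n)$ per update.*
2. *Height at most $h+k$, in amortized time $n^{O(1/(k+1))}$ per update, for given $n$ and a given integer $0\le k\le\sqrt{\log n}$.*

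*Proof.* Fix $\lambda=\max\{7,c+4\}$. Choose $D_1\ge D_0$ and put $D_{i+1}=D_i+\lfloor\log D_i\rfloor$. Let $H_1=T$. Layer $i$ has parameter $D_i$ and input $H_i$, and $H_{i+1}=H_i'$. A layer is created when it is first used. Applying Lemma 6 from the last layer to the first defines a ranking of every $H_i$.

*Height.* If $h\le4D_1$, then $H_2$ is empty and the largest rank is at most $h+1$. So assume $h>4D_1$, which makes $h$ large. Let $H_N$ be the last nonempty tree. Write $h_i=\mathrm{td}(H_i)$, and $e_i=h_{i+1}+s_i-h_i$ for $i<N$. The largest rank in $T$ is at most
$$h_N+1+\sum_{i<N}s_i=h+1+\sum_{i<N}e_i. \tag{6}$$

Call layer $i$ *thin* if $D_i^4<2h$. There are fewer than $(2h)^{1/4}$ thin layers. As long as $h_i\le2h$, Lemma 7 gives $e_i=O(\log h)$ for a thin layer. For any other layer it gives $e_i\le3\lambda+3\le D_i$, so that $h_{i+1}<h_i$. The thin layers contribute $O(h^{1/4}\log h)\le h$ in total, so $h_i\le2h$ holds for all $i$ by induction. Furthermore,
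$$3\sum_{i<N}D_i\le\sum_{i<N}s_i\le h+\sum_{i<N}e_i\le2h+\sum_{i<N}D_i ,$$
and therefore $\sum_{i<N}D_i\le h$. Since $D_i=\Omega(i\log i)$, we get $N=O(\sqrt{h/\log h})$. The bound (6) is thus
$$h+O(N+h^{1/4}\log h)=h+O(\sqrt{h/\log h}).$$
In particular all ranks are $O(\log n)$.

*Time.* Let $m_i$ be the number of updates of $H_i$. By Lemma 5,
$$2^{cD_{i+1}}m_{i+1}\le2^{cD_i}D_i^{\,c}\,m_i/D_i^{\lambda-3}\le\tfrac12\,2^{cD_i}m_i .$$
We recompute the rankings, from the last layer to the first, once all layers have finished with an update of $T$. Each node $v$ keeps the ranks of the nodes in $\pi^{-1}(v)$ in a sorted list with multiplicities, so one change costs time $O(\log n)$.

A change to one value of $b$ or $\pi$ in layer $i$ changes at most two ranks in $H_i$, and each changed rank changes at most one rank in the preceding tree. The recomputation therefore takes time $O(\sum_i i\,2^{cD_i}m_i\log n)=O(2^{cD_1}m_1\log n)$, and it changes $O(2^{cD_1}m_1)$ ranks in $T$. By Lemma 4 the amortized time is $O(2^{cD_1}\log^2n)$. Taking $D_1=D_0$ proves the first guarantee.

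For the second, if $k\le1$ we recompute an optimal ranking after every update, in polynomial time by Lemma 3. If $k\ge2$ we take $D_1=\lceil(C\log n)/k\rceil$ for a large constant $C$. Since $h\le\log n+1$ and $D_1\ge C\sqrt{\log n}$, no layer is thin. Then (6) is at most $h+1+(3\lambda+3)h/D_1\le h+k$, and the amortized time is $n^{O(1/k)}$. $\square$

## 4 Adversary for Maintaining Separator Trees

A path with $2^t-1$ nodes has only one separator tree of height $t$, and moving a node from one end to the other changes this tree throughout. An algorithm must either pay for the change or give up one level. Our adversary nests this dilemma $k+1$ times. The nodes of the path are then large trees, so moving one would take too many updates. We imitate the move by means of the following trees.

**Lemma 8.** *For $a\ge1$ and $\delta\ge0$ there is a tree $Y(a,\delta)$ with maximum degree at most three, treedepth $a+\delta$ and at most $4^{a+\delta-1}$ nodes. It has a subtree, the* core*, which has treedepth at most $a$, omits at most $(2a)^\delta$ nodes, and contains a node of degree at most two in $Y(a,\delta)$.*

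*Proof.* Let $Y(a,0)$ be a path with $2^{a-1}$ nodes, all in the core. Let $Y(1,\delta)$ be a path with $2^\delta$ nodes, with one end as its core. For $a\ge2$ and $\delta\ge1$, join a new centre to the cores of one $Y(a-1,\delta)$ and two copies of $Y(a-1,\delta-1)$. The new core consists of the centre and the three cores. By induction the sum of $3-\deg(v)$ over a core is at least two, so the degree conditions can be met.

Removing the centre gives both upper bounds on the treedepth. The centre and the two copies form a subtree of treedepth at least $a+\delta-1$ that is disjoint from $Y(a-1,\delta)$, so Fact 1.3 gives the lower bound. The number of nodes outside the core is at most $(2a-2)^\delta+2(2a-2)^{\delta-1}\le(2a)^\delta$. The size bound follows directly by induction. $\square$

We call such a tree a *switch*. It is *on* when all its nodes are present, and *off* when only the core is. It can be turned on or off by at most $(2a)^\delta$ leaf insertions or deletions.

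Fix an integer $t\ge2$, and put
$$R_0=3,\qquad R_{e+1}=R_e+e+t+1 .$$
We define *gadgets* $G_e$ of *level* $e$. The gadget $G_0$ is a path with four nodes. Given $G_e$, let $B_j$ be a complete binary tree with $j$ levels, with two copies of $G_e$ attached to each leaf. The gadget $G_{e+1}$ is built on a path, its *spine*, consisting of

- a left end node and $e+1$ *carry nodes*,
- $2^t-2$ *main nodes*, and
- $e+1$ further carry nodes and a right end node.

Each main node is joined to the root of its own $B_{e+2}$. The carry node at distance $j$ from the nearer end is joined to the root of its own $B_j$. Each end node is joined to the core of its own switch $Y(R_e-1,e+2)$. A gadget is attached to a larger tree at its left end, so all degrees are at most three.

By induction $|G_e|+1\le4^{R_e}$. Indeed, a spine node with its $B_j$ has $2^j(|G_e|+1)$ nodes, whence
$$|G_{e+1}|+1\le4^{R_e}\bigl(2^{t+e+2}+3\cdot4^e\bigr)\le4^{R_{e+1}}.$$

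**Lemma 9.** *If every gadget of positive level has at least one of its two switches off, then $\mathrm{td}(G_e)\le R_e$.*

*Proof.* This is clear for $G_0$. Consider $G_{e+1}$, and assume by symmetry that the right switch is off. Put $a=R_e+e+2$. By induction each $B_j$ has a ranking whose top is its root, with rank $R_e+j$. The left switch can be ranked below $a$, and the right switch below $R_e$.

Give the left end rank $a$, the right end rank $R_e$, and the carry nodes at distance $j$ rank $j$. Number the main nodes $2,\dots,2^t-1$ from the left. An odd-numbered node gets rank $e+2$, which is less than $R_e$. An even-numbered node $p$ gets rank $a+\nu(p)$, where $2^{\nu(p)}$ is the largest power of two dividing $p$.

The even-numbered nodes carry exactly the ranks above $a$, and equal ranks among them are separated by larger ones. Remove these nodes. In each remaining component, the spine nodes and the roots of the trees $B_j$ have pairwise distinct ranks. A path leaving a $B_j$ passes its root, and a path leaving a switch passes an end node that outranks the switch. So this is a ranking, and its largest rank is $a+t-1=R_{e+1}$. $\square$

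We now describe the strategy against an algorithm that maintains height at most $\mathrm{td}(T)+k$. Let $r(v)$ be the height of $v$ in the current separator tree, and let $r(X)$ be the maximum of $r$ on a subtree $X$. A copy $X$ of $G_e$ is *spoiled* if $r(X)\ge R_e+e$. A copy of $G_{e+1}$ is *critical* if it is not spoiled, but all copies of $G_e$ in it are.

The adversary first builds $T=G_{k+1}$ by leaf insertions, with one switch on and one off in every gadget of positive level. It then plays in rounds. In each round it picks a critical gadget, turns off the switch of that gadget which is on, and then turns on the other.

The condition of Lemma 9 holds throughout the rounds. The height is therefore at most $R_{k+1}+k$, and $T$ is never spoiled. Every $G_0$ is spoiled, since it has treedepth three. So a critical gadget always exists, namely any unspoiled gadget of lowest level.

## 5 Lower Bound Analysis

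In a gadget of positive level, let $M_i$ be the $i$th main node from the left together with its pendant tree. The *pairs* of the gadget are the subtrees $M_{2j-1}\cup M_{2j}$ for $1\le j<2^{t-1}$. There are at least $2^{t-2}$ of them.

**Lemma 10.** *Consider a gadget that is critical at the start of a round. The top of $M_{2j-1}\cup M_{2j}$ lies in $M_{2j-1}$ if the left switch is on, and in $M_{2j}$ if the right switch is on.*

*Proof.* Let the gadget have level $e+1$, and put $a=R_e+2e+2$. A subtree containing two disjoint subtrees with $r\ge x$ has $r\ge x+1$. Since all copies of $G_e$ are spoiled, $r(B_j)\ge R_e+e+j$. In particular $r(M_i)\ge a$.

The switch that is on has $r\ge R_e+e+1$ by Lemma 8. Add to it its end node and the first $j$ carry nodes with their trees $B_1,\dots,B_j$. By induction on $j$, the resulting subtree has $r\ge R_e+e+j+1$. For $j=e+1$ we obtain a subtree $E$ with $r(E)\ge a$.

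The gadget is not spoiled, so its ranks are at most $R_{e+1}+e=a+t-1$. Contracting $E$ and the $M_i$ therefore gives a ranking of a path with $2^t-1$ nodes by the $t$ values $a,\dots,a+t-1$. Each side of its top has at most $2^{t-1}-1$ nodes, so the top is the middle node. Continuing recursively, position $p$ has rank $a+\nu(p)$.

The top of a pair thus lies in the member at an even position. Finally, $M_i$ has position $i+1$ if $E$ is on the left, and position $i$ if $E$ is on the right. $\square$

**Lemma 11.** *Suppose that an update changes the parents of $p$ surviving nodes in a separator tree of height at most $R$. In any family of disjoint subtrees of $T$, at most $pR+1$ change their top.*

*Proof.* Disregard the subtree containing the inserted or deleted node. The top of a subtree $X$ is an ancestor of all other nodes of $X$. If it changes from $y$ to $x$, then some surviving node $z\ne y$ on the old path from $x$ up to $y$ changes its parent.

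The old descendants of $z$, including $z$, form a subtree $T_z$ that contains $x$ but not $y$. Hence $X$ contains an edge leaving $T_z$. Such edges lead to distinct ancestors of $z$, so there are at most $R$ of them. Each $z$ thus accounts for at most $R$ members of the family. $\square$

**Theorem 2.** *There is a constant $\varepsilon>0$ such that the following holds for all sufficiently large $n$ and all integers $0\le k\le\varepsilon\sqrt{\log n/\log\log n}$. For every deterministic algorithm maintaining a separator tree of height at most $\mathrm{td}(T)+k$, there are arbitrarily long sequences of leaf insertions and leaf deletions on which it changes $n^{\Omega(1/(k+1))}$ parent pointers per update on average. The sequences start from the empty tree, and $T$ always has at most $n$ nodes and maximum degree at most three.*

*Proof.* Put $t=\lfloor(\log n)/(4(k+1))\rfloor$ and
$$R=R_{k+1}=3+(k+1)(t+1)+k(k+1)/2 .$$
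For large $n$ we have $t\ge2$ and $2R\le\log n$. So $T$ has at most $4^R\le n$ nodes and at most $n$ gadgets, and during the rounds the height is at most $R+k\le2R$.

Let the adversary play $A\ge2n$ rounds. Let $m$ be the number of updates, including the initial construction, and let $P$ be the number of changed parent pointers. By Lemma 8,
$$m\le n+2A(2R)^{k+2}\le3A(2R)^{k+2}.$$

Consider two consecutive rounds in which the same gadget is picked. It is critical at the start of both, with opposite switches on. By Lemma 10, each of its pairs changes its top in between. In total, tops of pairs change at least $(A-n)2^{t-2}\ge A2^{t-3}$ times.

The pairs of all gadgets of one level are disjoint, and there are $k+1$ positive levels. Lemma 11 therefore gives $A2^{t-3}\le(k+1)(2RP+m)$, and so
$$\frac Pm\ \ge\ \frac{2^t}{24(k+1)(2R)^{k+3}}-1 .$$
The denominator is $2^{O((k+1)\log\log n)}$, which is at most $2^{t/2}$ when $\varepsilon$ is small enough. Hence $P/m\ge2^{t/2}-1=n^{\Omega(1/(k+1))}$. $\square$
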